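# Acceleration Beyond Negative Comonotonicity: A Nearly Sharp Dini Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee and Kim extended the $\mathcal O(1/k^2)$ rate on the squared gradient norm from smooth convex-concave minimax problems to problems with a negatively comonotone saddle gradient. They asked which weaker conditions keep this rate. We study Lipschitz operators $F$ for which the cosine of the angle between $Fz-Fz'$ and $z-z'$ is at least $-\omega(s)$. Here $s=\|Fz-Fz'\|/\|z-z'\|$, and $\omega$ is a modulus that is below one at the Lipschitz constant. Negative comonotonicity is the case of linear $\omega$. If $\int_0\omega\log(e/\omega)\,ds/s<\infty$, a new randomized method finds $\|Fz\|\le\epsilon$ with $\mathcal O(1/\epsilon)$ evaluations in expectation, independently of the dimension. If $\int_0\omega\,ds/s=\infty$, no method that stays in the span of the observed values has such a guarantee, even on quadratic minimax problems. In particular, acceleration is possible for every Hölder modulus. For $\omega(s)\asymp\log^{-p}(1/s)$, span methods can accelerate if and only if $p>1$.

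## 1 Introduction

A smooth minimax problem
$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}} f(x,y)$$
has the saddle gradient operator $F=(\nabla_xf,-\nabla_yf)$. We want a point $z$ with $\|Fz\|\le\epsilon$, where $F$ is $L$-Lipschitz and has a zero within distance $R$ of the initial point. For monotone $F$ this takes $\Theta(LR/\epsilon)$ evaluations [19], which corresponds to the accelerated rate $\|Fz_k\|^2=\mathcal O(1/k^2)$.

The fast extragradient (FEG) method of Lee and Kim [12] keeps this rate under negative comonotonicity,
$$\langle Fz-Fz',z-z'\rangle\ge\rho\|Fz-Fz'\|^2,\qquad -\tfrac1{2L}<\rho<0 .$$
They also showed that Lipschitz continuity alone does not suffice for methods that stay in the span of the observed values. They left open which conditions between these two extremes permit acceleration.

Negative comonotonicity says that the cosine of the angle between $Fz-Fz'$ and $z-z'$ is at least $-|\rho|s$, where $s=\|Fz-Fz'\|/\|z-z'\|$ is the slope of the secant. The violation of monotonicity must therefore vanish linearly on flat secants. We replace $|\rho|s$ by a general modulus $\omega(s)$ and ask how slowly it may vanish. Put
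$$I(\mu)=\int_\mu^L\omega(s)\frac{ds}s,\qquad J(\mu)=\int_\mu^L\omega(s)\log\frac e{\omega(s)}\,\frac{ds}s,$$
where the second integrand is zero if $\omega(s)=0$. For $\omega(L)<1$ and $\epsilon\le LR/3$, we prove that the dimension-free complexity $\mathcal N_\omega(\epsilon)$ of randomized span methods satisfies
$$\frac{LR}{29\,\epsilon}\,e^{I(\epsilon/R)/6}-1\;\le\;\mathcal N_\omega(\epsilon)\;\le\;C\,\frac{LR}{\epsilon}\,e^{CJ(\epsilon/R)},\tag{1}$$
with $C$ depending only on $\omega(L)$.

Our contributions are the following.

- We construct the fading-memory gradient (FMG) method, which attains the upper bound in (1). It has the complexity of the monotone case whenever $J(0)<\infty$.
- We prove the lower bound in (1) on quadratic minimax problems. The Dini condition $I(0)<\infty$ is thus necessary for acceleration by span methods. For general operators it is also necessary for every deterministic method.
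- For saddle gradients we remove the restriction $\omega(L)<1$, by combining FMG with a solver from [15] that leaves the span.

The necessary and the sufficient condition differ by the factor $\log(e/\omega)$ under the integral. We do not close this gap.

## 2 Related work

### 2.1 Methods for convex-concave minimax problems

Halpern iteration with inexact resolvents needs $\tilde{\mathcal O}(1/\epsilon)$ evaluations [7]. The extra anchored gradient (EAG) method removes the logarithm and is order-optimal [19].

For linear operators, complexity is a question of polynomial approximation on the spectrum [3, 13]. Potential theory was recently used in this way for relative gradient errors [17]. Our lower bound follows this tradition, and its Dini integral comes from the boundary behavior of conformal maps [18]. These spectral arguments give no global upper bound for nonlinear operators, which is our main task.

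### 2.2 Methods for nonconvex-nonconcave minimax problems

EG+ needs $\mathcal O(1/\epsilon^2)$ evaluations under the weak Minty condition with a small parameter [8]. The accelerated rate of FEG was extended to constrained problems and inclusions in [5, 16]. Alacaoglu, Kim and Wright [1] reached the range $\rho>-1/L$ with $\tilde{\mathcal O}(1/\epsilon)$ evaluations. All of these accelerated results require a linear modulus. Semimonotonicity [9] is another relaxation, also given by one quadratic inequality. Su, Zhang and Zhao [15] obtain linear convergence for functions with a bi-Lipschitz gradient.

**Table 1.** Dimension-free bounds on the number of evaluations. The last row is in expectation and assumes $\omega(L)<1$.

| Method | Monotone | Negative comonotone | Hölder modulus | $J(0)<\infty$ |
|---|---|---|---|---|
| EAG [19] | $\mathcal O(1/\epsilon)$ | | | |
| FEG [12] | $\mathcal O(1/\epsilon)$ | $\mathcal O(1/\epsilon)$, $\rho>-\frac1{2L}$ | | |
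| Inexact Halpern [1] | $\tilde{\mathcal O}(1/\epsilon)$ | $\tilde{\mathcal O}(1/\epsilon)$, $\rho>-\frac1L$ | | |
| FMG | $\mathcal O(1/\epsilon)$ | $\mathcal O(1/\epsilon)$, $\rho>-\frac1L$ | $\mathcal O(1/\epsilon)$ | $\mathcal O(1/\epsilon)$ |

Our upper bound borrows three ideas. Comparing iterates at many time lags is the principle of Zames–Falb multipliers [20]. Averages of points on a monotone graph lie near the graph, by the transportation formula and the Brøndsted–Rockafellar property [4]; we need an approximate version of this. Removing a bias with rare, expensive samples is the idea of multilevel Monte Carlo [10], which was applied to proximal points in [1, 2].

## 3 Preliminaries

A *modulus* is a function $\omega:(0,\infty)\to[0,\infty)$ such that $\omega(s)$ is nondecreasing and $\omega(s)/s$ is nonincreasing. Every modulus is continuous. For two points we write $\Delta z=z-z'$ and $\Delta F=Fz-Fz'$. Unless stated otherwise, $F$ need not be a saddle gradient.

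**Assumption 1.** $F:\mathbb R^d\to\mathbb R^d$ is $L$-Lipschitz and has a zero $z_*$ with $\|z_0-z_*\|\le R$.

**Assumption 2 ($\omega$-monotonicity).** For a modulus $\omega$ and all pairs with $\Delta F\ne0$,
$$\langle\Delta F,\Delta z\rangle\ge-\omega\Big(\frac{\|\Delta F\|}{\|\Delta z\|}\Big)\|\Delta F\|\,\|\Delta z\| .$$

In the language of [14], $\omega$ describes how far the scaled relative graph of $F$ enters the left half-plane.

**Example 1.** Let $B$ be a square matrix with $\|B\|\le1$. Let $0<\theta\le1$ and $V=\operatorname{diag}(B^\top B,BB^\top)^{(1+\theta)/4}$. Let $\varphi$ be any function with an $\eta$-Lipschitz gradient, where $\eta\le1/4$. The saddle gradient of
$$f(x,y)=\langle y,Bx\rangle+\varphi\big(V(x,y)\big)$$
is $(1+\eta)$-Lipschitz and satisfies Assumption 2 with $\omega(s)=\eta(1-\eta)^{-1-\theta}s^\theta$, so $\omega(L)<1$. (See Appendix A.) The case $\theta=1$ has the scaling of interaction dominance [11], where negative curvature is controlled by the square of the coupling. For $\theta<1$ and $\eta>0$, no comonotonicity or weak Minty parameter is valid for the whole family.

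Let $\mathcal A$ be the class of methods, possibly randomized, whose queries and output lie in $z_0$ plus the span of the values of $F$ already observed. This is the explicit version of the class considered in [12]. We define $\mathcal N_\omega(\epsilon)$ as the least worst-case expected number of evaluations with which a method in $\mathcal A$ returns a point with $\|Fz\|\le\epsilon$. The worst case is over all dimensions and all operators satisfying Assumptions 1 and 2.

We work with anchored operators $G=F+\mu(\cdot-a)$, where $\mu>0$. They satisfy three inequalities.

First, suppose that $0<r\le1/\mu$ and $\omega(1/r)\le\delta\le1/4$. Then $\omega(s)\le\delta(1+rs)$ for all $s$, so $\langle\Delta F,\Delta z\rangle\ge-\delta\|\Delta F\|(\|\Delta z\|+r\|\Delta F\|)$. Substituting $\|\Delta F\|\le\|\Delta G\|+\mu\|\Delta z\|$ gives
$$\langle\Delta G,\Delta z\rangle\ge\frac\mu2\|\Delta z\|^2-3\delta\|\Delta G\|\big(\|\Delta z\|+r\|\Delta G\|\big).\tag{2}$$
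Second, taking $r=1/\mu$ and using the Cauchy–Schwarz inequality gives
$$\|\Delta G\|\ge\tfrac14\mu\|\Delta z\|\qquad\text{if }\omega(\mu)\le\tfrac14.\tag{3}$$
Third, if $\omega(L)<1$, expanding $\|\Delta F+\mu\Delta z\|^2$ and minimizing over $\|\Delta F\|$ gives
$$\|\Delta G\|\ge\sigma\mu\|\Delta z\|,\qquad\sigma:=\sqrt{1-\omega(L)^2}.\tag{4}$$

A *halving routine* for $\mu$ receives an anchor $a$, a point $z$ and the value $Fz$. It returns $z'$ and $Fz'$ with $\|Gz'\|\le\frac12\|Gz\|$. Its *cost* is the supremum over inputs of its expected number of evaluations. The classical continuation argument gives a crude routine. (See Appendix A.)

**Lemma 3.1.** *Under Assumptions 1 and 2 with $\omega(L)<1$, every $\mu>0$ has a deterministic halving routine of cost at most $2\max\{1,2L/\mu\}^{4/\sigma}$.*

We call this the *base routine*. Nesting solvers in this way loses a constant factor at every scale. To obtain $\mathcal O(1/\epsilon)$, the losses over all scales must have a finite product.

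## 4 Fading-memory gradient (FMG) method for Lipschitz continuous and $\omega$-monotone operators

The outer loop weakens an anchor at $z_0$. The work is done by the routine $\mathrm{Halve}(\mu)$, defined in Section 4.1.

> **Algorithm 1 (FMG).** Input: $z_0$, $L$, $\omega$, $\epsilon$. Put $\mu_i=2^{-i}L$ and $G_i=F+\mu_i(\cdot-z_0)$.
>
> For $i=0,1,\dots$: if $\|Fz_i\|\le\epsilon$, return $z_i$. Otherwise obtain $z_{i+1}$ from $z_i$ by $\lceil\log_2(5/\sigma)\rceil$ successive calls of $\mathrm{Halve}(\mu_{i+1})$ on $G_{i+1}$.

**Theorem 4.1.** *Let Assumptions 1 and 2 hold with $\omega(L)<1$, and let $0<\epsilon\le LR$. FMG belongs to $\mathcal A$ and returns a point with $\|Fz\|\le\epsilon$. Its expected number of evaluations is at most*
$$C\,\frac{LR}\epsilon\,\exp\big(CJ(\epsilon/R)\big).$$
*The constant $C$ depends only on $\omega(L)$, and it is bounded when $\omega(L)$ is bounded away from $1$.*

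The proof is in Section 6.

### 4.1 The halving routine

The routine is a gradient method in which old values gradually lose weight. Reducing the weight by a fraction $\gamma_m$ around age $m$ damps oscillations of period about $m$. It also slows the method by the factor $1-\gamma_m$. We therefore need $\sum_m\gamma_m<\infty$, where $m$ runs over powers of two.

The difficulty is that the error term in (2) involves the whole residual. In a nonlinear problem, oscillations at all time scales can thus feed one another. We confine this interaction to $\mathcal O(\log(1/\omega))$ neighboring scales by comparing moving averages of the trajectory with nearby points on the graph of $G$, called *probes*. Each comparison leaves a small mismatch. The routine samples these mismatches at rare random times and adds them to the update, which stops them from accumulating across scales.

**Schedule.** We use a large absolute constant $\Gamma\ge1$ and a small absolute constant $\delta_0$, chosen in that order. The number $1/\delta_0$ is a power of two, and $\Gamma\delta_0\log_2(1/\delta_0)\le\sqrt{\delta_0}\le1/4$.

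Let $\lambda_0$ be the largest $s\le L$ with $\omega(s)\le\delta_0$. If there is none, $\mathrm{Halve}$ is always the base routine. Otherwise put $\tau_0=1$ and $r_1=\delta_0^2/\lambda_0$. From now on $m$ denotes a power of two. For each *level* $\ell=0,1,\dots$ define
$$m_\ell=\delta_\ell^{-4}\tau_\ell,\qquad H_\ell=\delta_\ell^{-10}\tau_\ell,\qquad \tau_{\ell+1}=\delta_\ell^{-12}\tau_\ell,\qquad T_\ell=\delta_\ell^{-2}r_{\tau_\ell},$$
$$\gamma_m=\Gamma\delta_\ell\log_2(1/\delta_\ell),\qquad r_{2m}=2(1-\gamma_m)r_m\qquad(\tau_\ell\le m<\tau_{\ell+1}).$$
Set $\delta_{\ell+1}=\delta_\ell/2$ if $\omega(1/r_{\tau_{\ell+1}})\le\delta_\ell/2$, and $\delta_{\ell+1}=\delta_\ell$ otherwise.

We have $T_0=1/\lambda_0$, $\gamma_m\le\sqrt{\delta_0}$ and $\frac32r_m\le r_{2m}\le2r_m$. By induction, for all $\ell\ge0$,
$$T_\ell\le r_{m_\ell}\le\delta_\ell^4\,r_{\tau_{\ell+1}},\qquad\omega(1/T_\ell)\le\delta_\ell,\qquad\omega(1/r_{\tau_{\ell+1}})\le\delta_{\ell+1}.\tag{5}$$

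For $\mu>1/r_{\tau_1}$, $\mathrm{Halve}(\mu)$ is the base routine. Note that $1/r_{\tau_1}\ge\delta_0^{10}\lambda_0$. For the remaining $\mu$, let $M$ be the largest power of two with $r_M\le1/\mu$. Define $n\ge0$ by $\tau_{n+1}\le M<\tau_{n+2}$, and put $N=8\delta_0^{-4}M$. The weight of a value of age $i$ is
$$\kappa(i)=\frac{r_M}M+\sum_{m<M}c_m\frac{r_m}m\Big(1-\frac im\Big)_+,\qquad c_m=\gamma_m+\delta_0\Big(\frac mM\Big)^{1/4}.$$

**Probes.** Inside the routine we place the origin at its starting point, write $g=G(0)$, and index iterates by $t$. All sequences are zero for $t<0$. Let $S$ be the delay, $(Sh)_t=h_{t-1}$, and put
$$A_m=\frac1m\sum_{i=0}^{m-1}S^i,\qquad K_\ell=A_{\tau_\ell}\cdots A_{\tau_1},\qquad K_0=1 .$$
Algorithm 2 generates sequences $z$, $y^0$, $p^0$ and $\hat e^1,\dots,\hat e^n$. For $1\le\ell\le n$ let
$$z^\ell=K_\ell z,\qquad u^\ell=K_\ell\Big(p^0+\sum_{1\le j<\ell}\hat e^j\Big).$$
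The probe $y_t^\ell$ is obtained from $y^{\ell-1}_t$ by $2\log_2(1/\delta_\ell)$ successive calls of $\mathrm{Halve}(\mu+1/T_\ell)$, with fresh randomness, on the anchored operator
$$G-u_t^\ell+(\cdot-z_t^\ell)/T_\ell .$$
Its value is $p_t^\ell=Gy_t^\ell$, and its mismatch is $e_t^\ell=p_t^\ell-u_t^\ell$. Probes are defined for every $t$, but they are computed only when needed.

> **Algorithm 2 ($\mathrm{Halve}(\mu)$).** For $t=0,\dots,N-1$:
>
> 1. Set $z_t=-\sum_{s<t}\kappa(t-s)v_s$.
> 2. Obtain $y_t^0$ from $y^0_{t-1}$ by one call of $\mathrm{Halve}(\mu+1/T_0)$ on $G+(\cdot-z_t)/T_0$. Set $p_t^0=Gy_t^0$.
> 3. For $\ell=1,\dots,n$: if $t$ is a positive multiple of $H_\ell$, draw $s$ uniformly from $\{t-H_\ell,\dots,t-1\}$ and set $\hat e_t^\ell=e_s^\ell$. Otherwise set $\hat e_t^\ell=\hat e^\ell_{t-1}$.
> 4. Set $v_t=p_t^0+\sum_{\ell=1}^n\hat e_t^\ell$.
>
> Draw $t$ uniformly from $\{0,\dots,N-1\}$. If $\|p_t^n\|\le\frac12\|g\|$, return $y_t^n$. Otherwise start again with fresh randomness.

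The recursion is well founded. By (5), a call made at level $\ell$ is either the base routine or has parameters $M'<m_\ell$ and $n'\le\ell-1$. Every inner call has regularization at most $2\lambda_0$.

### 4.2 Comparison to FEG under negative comonotonicity

For $\omega(s)=|\rho|s$, Theorem 4.1 gives $\mathcal O(LR/\epsilon)$ expected evaluations for every fixed $\rho L>-1$. This is the order of FEG on the range of [1], with no logarithmic factor. FEG is deterministic and has far smaller constants on its own range. We count only evaluations of $F$ and do not claim that FMG is practical.

### 4.3 Comparison to the lower bound beyond negative comonotonicity

Theorem 4.1 and Theorem 7.1 below give (1). Evaluating $I$ and $J$ yields the following.

**Corollary 4.2.** *Fix $L$, $R$ and a modulus with $\omega(L)<1$, and let $\epsilon\to0$.*

1. *If $\omega(s)=c(s/L)^\theta$ with $0<\theta\le1$, then $\mathcal N_\omega(\epsilon)=\Theta(LR/\epsilon)$.*
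2. *If $\omega(s)=c\big(1+\frac1p\log\frac Ls\big)^{-p}$ on $(0,L]$ with $c,p>0$, then $\mathcal N_\omega(\epsilon)=\mathcal O(LR/\epsilon)$ if and only if $p>1$.*
3. *$\mathcal N_\omega(\epsilon)=(LR/\epsilon)^{1+o(1)}$ if and only if $\omega(s)\to0$ as $s\to0$.*
4. *If $\omega\equiv c\le\frac12$, then $\mathcal N_\omega(\epsilon)$ lies between constant multiples of $(LR/\epsilon)^{1+c/6}$ and $(LR/\epsilon)^{1+Cc\log(e/c)}$, with $C$ absolute.*

## 5 FMG for saddle gradients without a threshold

Algorithm 2 uses the restriction $\omega(L)<1$ only through the base routine. For minimax problems another base routine is available. Su, Zhang and Zhao [15] prove the following. If $\alpha\|\Delta z\|\le\|\Delta\nabla E\|\le\beta\|\Delta z\|$ on $\mathbb R^d$, their paired proximal descent halves $\|\nabla E\|$ from any starting point with $\mathcal O(\beta^2/\alpha^2)$ first-order queries, independently of $d$.

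**Theorem 5.1.** *Let $F$ be a saddle gradient satisfying Assumptions 1 and 2, with no restriction on $\omega(L)$. Suppose that $\omega(\lambda_0)\le\delta_0$ for some $\lambda_0\le L$, and that $J_0=\int_0^{\lambda_0}\omega\log(e/\omega)\,ds/s<\infty$. A variant of FMG, not in $\mathcal A$, finds $\|Fz\|\le\epsilon$ with at most*
$$Ce^{CJ_0}\Big(\frac L{\lambda_0}\Big)^2\Big(\log\frac{2L}{\lambda_0}+\frac{\lambda_0R}\epsilon\Big)$$
*first-order queries to $f$ in expectation, where $C$ is absolute.*

## 6 Convergence analysis with a multiscale energy lemma

The following bound takes the place of a decreasing potential. It is proved in Appendix B.

**Lemma 6.1.** *Let Assumption 2 hold with $\omega(\lambda_0)\le\delta_0$, and suppose that all inner calls in Algorithm 2 are halving routines. Then one pass of the algorithm satisfies*
$$\mathbb E\sum_{t=0}^{N-1}\|p_t^n\|^2\le\delta_0^{-4}M\|g\|^2 .$$

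Below, $\lesssim$ hides absolute constants that do not depend on $\Gamma$, $\delta_0$ or the level.

### 6.1 Cost of the halving routine

**Lemma 6.2.** *Let Assumption 2 hold with $\omega(\lambda_0)\le\delta_0$. Suppose that the base routine has cost at most $c_*$ for all regularizations in $[\delta_0^{10}\lambda_0,2\lambda_0]$. Then for $\mu\le\lambda_0$, $\mathrm{Halve}(\mu)$ is a halving routine of cost at most*
$$Cc_*\frac{\lambda_0}\mu\exp\Big(C\int_\mu^{\lambda_0}\omega\log\frac e\omega\,\frac{ds}s\Big),$$
*where $C$ is absolute.*

*Proof.* Only the case $\mu\le1/r_{\tau_1}$ needs proof. Put $Q_n=c_*\prod_{\ell=1}^n(1+\delta_\ell)$. We show by induction on $n$ that the cost is at most $2NQ_n$.

The inner calls are halving routines by induction. By Lemma 6.1, the sampled value has $\mathbb E\|p^n_t\|^2\le\|g\|^2/8$. A pass therefore succeeds with probability at least $1/2$.

A call at level $j\ge1$ costs at most $16\delta_0^{-4}m_jQ_{j-1}$. Let $\pi_\ell$ be the resulting bound on the cost of the probes of levels $1,\dots,\ell$ at one time. Then
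$$\frac{\pi_\ell}{H_\ell}\lesssim\delta_0^{-4}\frac{m_\ell}{H_\ell}\log(1/\delta_\ell)\,Q_{\ell-1}\le\delta_\ell^2\log(1/\delta_\ell)\,Q_{\ell-1}.$$
For small $\delta_0$ this gives $\pi_\ell/H_\ell\le\delta_\ell Q_{\ell-1}$. A pass requests at most $N/H_\ell$ probes of level $\ell$, counting the final one. Its expected cost is thus at most $N(c_*+\sum_\ell\delta_\ell Q_{\ell-1})=NQ_n$. The passes are independent, so Wald's identity completes the induction.

Next,
$$M=\frac{r_M}{r_1}\prod_{m<M}(1-\gamma_m)^{-1}\le\delta_0^{-2}\frac{\lambda_0}\mu\exp\Big(24\Gamma\sum_{\ell=0}^{n+1}\delta_\ell\log_2^2\frac1{\delta_\ell}\Big).$$
The last sum also bounds $\log(Q_n/c_*)$. The levels $0$ and $n+1$, and the levels with $\delta_{\ell+1}=\delta_\ell/2$, contribute $\mathcal O(1)$ to it in total.

For any other level, $\delta_\ell/2<\omega\le\delta_\ell$ on the interval $[1/r_{\tau_{\ell+1}},1/r_{\tau_\ell}]\subset[\mu,\lambda_0]$. This interval has logarithmic length $\gtrsim\log(1/\delta_\ell)$. The term of that level is therefore at most a constant times the integral of $\omega\log(e/\omega)/s$ over the interval. These intervals do not overlap. ∎

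### 6.2 Convergence analysis for FMG

*Proof of Theorem 4.1.* We first show that, for every $\mu\le L$, $\mathrm{Halve}(\mu)$ costs at most $C(L/\mu)e^{CJ(\mu)}$. If $\omega>\delta_0$ on $(\mu,L]$, then $\log(L/\mu)\le J(\mu)/\delta_0$, and Lemma 3.1 gives the claim. Otherwise $\mu<\lambda_0$. The same estimate at $\lambda_0$ gives $c_*\le Ce^{CJ(\lambda_0)}$, and Lemma 6.2 gives the claim.

We next show that $\|G_iz_i\|\le\mu_iR$. This holds for $i=0$. If it holds for $i$, then (4) and $\|G_iz_*\|\le\mu_iR$ give $\|z_i-z_*\|\le2R/\sigma$, so $\|z_i-z_0\|\le3R/\sigma$. Hence
$$\|Fz_i\|\le4\mu_iR/\sigma,\qquad\|G_{i+1}z_i\|\le5\mu_{i+1}R/\sigma .$$
The halvings in Algorithm 1 then give the bound for $i+1$.

The method therefore stops at some $\mu_i\ge\sigma\epsilon/(8R)$. There $J(\mu_i)\le J(\epsilon/R)+\log(8/\sigma)$. Summing the costs over $i$ proves the bound. All points and anchors are affine combinations of earlier ones plus combinations of observed values, so the method is in $\mathcal A$. ∎

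*Proof of Theorem 5.1.* For $\mu\le2\lambda_0$ we have $\omega(\mu)\le2\delta_0\le1/4$, so (3) applies. Up to the sign of its $y$-block, $G$ is the gradient of $f+\frac\mu2\|x-a_x\|^2-\frac\mu2\|y-a_y\|^2$. The result of [15] thus provides a base routine with $c_*=\mathcal O(L^2/\lambda_0^2)$.

Run Algorithm 1 with $\mu_i=2^{-i}\lambda_0$ and $\sigma=1/4$, after $\lceil\log_2(L/\lambda_0)\rceil$ preliminary halvings on $G_0$. The anchor stays at the initial point. The previous proof applies with (3) in place of (4), and Lemma 6.2 gives the cost. ∎

## 7 Discussion: first-order methods when the Dini condition fails

The hard instances are direct sums of planar quadratics of the kind used as a toy example in [12].

**Theorem 7.1.** *Let $\omega$ be a modulus with $\omega(L)\le1$, let $0<\epsilon\le LR/3$, and let*
$$k+1<\frac{LR}{29\,\epsilon}\,e^{I(\epsilon/R)/6}.$$
*There is a quadratic minimax problem satisfying Assumptions 1 and 2 on which no method in $\mathcal A$ finds $\|Fz\|\le\epsilon$ with $k$ evaluations. For every deterministic method, there is an affine operator satisfying both assumptions on which it fails to do so.*

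*Proof.* Rescale so that $L=R=1$ and $z_0=0$. Let
$$\Lambda=\{0\}\cup\big\{\zeta\in\mathbb C:\ 0<|\zeta|\le1,\ \operatorname{Re}\zeta\ge-\tfrac12\omega(|\zeta|)|\zeta|\big\}.$$

*A polynomial inequality.* We claim that $\max_\Lambda|\zeta P(\zeta)|>\epsilon$ whenever $\deg P\le k$ and $P(0)=1$. Suppose not, and put $U(w)=\log^+(|wP(-w)|/\epsilon)$. This function is subharmonic and vanishes on $-\Lambda$. Since $\Lambda$ contains the disc $|\zeta-\frac12|\le\frac12$, the maximum principle outside that disc gives $U\le(k+1)\log3$ on the unit disc.

Let $\Omega$ be the open unit disc minus $-\Lambda$. On $\overline\Omega\setminus\{0\}$ we have $|\arg w|\le\frac\pi2-\frac12\omega(|w|)$. Define
$$\Phi(w)=\int_0^1\omega(s)\Big(1-\frac{w^2}{(s+w)^2}\Big)\frac{ds}s,\qquad h(w)=e^{1/2}\,w\,e^{-\Phi(w)/6}.$$
Let $\operatorname{Re}w\ge0$ and $|w|=r\in(0,1]$. The bracket has modulus at most $2s/r$, and it differs from $1$ by at most $r^2/s^2$. Splitting the integral at $s=r$ gives $|\Phi(w)-I(r)|\le3\omega(r)$. Consequently, on $\overline\Omega$, with $h(0)=0$,
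$$\operatorname{Re}h\ge0,\qquad |h(w)|\le e\,r\,e^{-I(r)/6},\qquad |h(w)|\ge1\ \text{ if }r=1 .$$

The harmonic function $\operatorname{Re}(2h-h^2)$ is nonnegative where $|h|\le1$, and it is at least $1$ where $|h|=1$. The maximum principle on $\{w\in\Omega:|h(w)|<1\}$ gives
$$U\le(k+1)(\log3)\operatorname{Re}(2h-h^2)\le3(k+1)(\log3)|h|.$$
The outer inequality is trivial where $|h|\ge1$. So $U\le9(k+1)re^{-I(r)/6}$ on the circle $|w|=r<1$.

Take $r=e\epsilon$. Since $P(0)=1$, we have $U\ge1$ somewhere on this circle. With $I(e\epsilon)\ge I(\epsilon)-1$ we get $k+1\ge e^{I(\epsilon)/6}/(29\epsilon)$, a contradiction.

*The instance.* The minimum of $\max_\Lambda|\zeta P|$ over these polynomials is attained, so it exceeds $\epsilon$. By the minimax theorem, some probability measure $\nu$ on $\Lambda$ satisfies $\int|\zeta P|^2d\nu>\epsilon^2$ for all of them. Only finitely many moments are involved, so by Carathéodory's theorem we may take $\nu$ with finitely many atoms $\zeta_j=a_j+ib_j$ of masses $\nu_j$.

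Multiplication by $\zeta_j$ on $\mathbb C\cong\mathbb R^2$ is the saddle gradient of $\frac{a_j}2x^2-b_jxy-\frac{a_j}2y^2$. Let $D=\operatorname{diag}(\zeta_j)$, $z_*=(\sqrt{\nu_j})_j$ and $Fz=D(z-z_*)$. For a unit vector $v$ with $s=\|Dv\|>0$,
$$\langle Dv,v\rangle\ge-\frac12\sum_j\omega(s)\Big(1+\frac{|\zeta_j|}s\Big)|\zeta_j||v_j|^2\ge-\omega(s)s .$$
Both assumptions hold. After $k$ evaluations, the output of a method in $\mathcal A$ satisfies $z-z_*=-P(D)z_*$ with $\deg P\le k$ and $P(0)=1$. Hence $\|Fz\|>\epsilon$.

*Deterministic methods.* We use the standard resisting oracle [6, 13]. The Krylov space of $D$ and $Dz_*$ contains a zero of $F$, because $D$ is invertible on its range. Its dimension therefore exceeds $k$. In an orthonormal basis that begins with the Arnoldi vectors, $F$ maps the span of the first $j$ vectors into the span of the first $j+1$, for $j\le k$.

Consider $OF(O^\top\cdot)$, where $O$ has orthonormal columns in a space with $k+1$ more dimensions. This only adds the eigenvalue $0$, so the assumptions persist. Regard the output as query $k+1$. At the $j$th query, choose the $j$th column of $O$ orthogonal to the earlier columns and to the first $j$ queries. Choose the remaining columns orthogonal to all queries. The $j$th answer depends only on the first $j$ columns, so this is consistent. The image of the output under $O^\top$ lies in the $k$th Krylov space, and the previous bound applies. ∎

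The restriction $\omega(L)<1$ in Theorem 4.1 is necessary within $\mathcal A$. If $\omega(L)\ge1$, every orthogonal matrix scaled by $L$ satisfies Assumption 2. Taking $\nu$ uniform on the $(k+1)$st roots of unity then gives $\|Fz\|\ge LR$ after $k$ evaluations.

## 8 Conclusion

Acceleration does not require the violation of monotonicity to vanish linearly with the slope. For moduli with $\omega(L)<1$, decay like $\log^{-p}(1/s)$ suffices when $p>1$, and for span methods it does not suffice when $p\le1$.

Three questions remain open. We do not know whether the factor $\log(e/\omega)$ is needed, or whether randomization is needed. We also do not know whether methods outside $\mathcal A$ can accelerate on nonquadratic minimax problems when the Dini condition fails.

## Appendix

### A Proofs for Section 3

**Proof of Example 1.** Let $D(x,y)=(B^\top y,-Bx)$. This matrix is skew, so the factors of its polar decomposition $D=O|D|$ commute. Also $V=|D|^{(1+\theta)/2}$. Put $b=\|V\Delta z\|$. Then $\Delta F=D\Delta z+Vw$ with $\|w\|\le\eta b$. This gives the Lipschitz bound and $\langle\Delta F,\Delta z\rangle\ge-\eta b^2$.

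Testing with $O|D|^\theta\Delta z$ and using Hölder's inequality,
$$(1-\eta)b^2\le\langle\Delta F,O|D|^\theta\Delta z\rangle\le\|\Delta F\|\,b^{\frac{2\theta}{1+\theta}}\|\Delta z\|^{\frac{1-\theta}{1+\theta}} .$$
Hence $b^2\le(1-\eta)^{-1-\theta}\|\Delta F\|^{1+\theta}\|\Delta z\|^{1-\theta}$, which gives the stated modulus.

For $\varphi=\frac\eta2(\|y\|^2-\|x\|^2)$ we get $F=D-\eta|D|^{1+\theta}$. On the plane of a singular value $s$ of $B$, we have $\langle Fz,z\rangle/\|Fz\|^2\le-\eta s^{\theta-1}/2$. For $\theta<1$ this tends to $-\infty$ as $s\to0$. ∎

**Proof of Lemma 3.1.** If $\mu\ge2L$, take $z'=z-Gz/\mu$. Then $Gz'=Fz'-Fz$, which has norm at most $\frac12\|Gz\|$.

Otherwise let $\lambda=\mu/(1-\sigma/5)$. Apply the routine for $\lambda$ twice to $G'=G+(\lambda-\mu)(\cdot-z)$, starting at $z$. The result satisfies $\|G'z'\|\le\frac14\|Gz\|$, so (4) gives $\|z'-z\|\le\frac54\|Gz\|/(\sigma\lambda)$. Since $\lambda-\mu=\sigma\lambda/5$, we obtain $\|Gz'\|\le\frac12\|Gz\|$. The recursion is binary and has depth at most $\lceil(5/\sigma)\log(2L/\mu)\rceil$. ∎

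### B Proofs for Section 6

For random sequences write $\langle h,h'\rangle_N=\mathbb E\sum_{t=0}^{N-1}\langle h_t,h'_t\rangle$, with norm $\|\cdot\|_N$. Filters $\sum_{i\ge0}b_iS^i$ commute with one another and have norm at most $\sum_i|b_i|$. Put $W=\sum_{i\ge1}\kappa(i)S^i$, so that $z=-Wv$. The identity $A_\tau(1-S^i)=\frac i\tau A_i(1-S^\tau)$ gives
$$\|A_\tau(1-S^i)h\|_N\le(2i/\tau)\|h\|_N.\tag{6}$$

#### B.1 Filters and sampling

**Lemma B.1.** *Put $c_M=0$ and $\phi(x)=3x^2-2x^3$. For every sequence $h$ and $m\le M$:*

(a) $\|(1-S^i)Wh\|_N\lesssim r_m\|h\|_N$ *for $0\le i\le m$, and* $\kappa(0)\lesssim r_1$.

(b) $2\langle h,Wh\rangle_N\ge c_mr_m\|A_mh\|_N^2-\kappa(0)\|h\|_N^2$.

(c) $\|(1-S^M)Wh-r_MA_Mh\|_N\lesssim\sqrt{\delta_0}\,r_M\|h\|_N$.

(d) *For powers of two $m'\le m''$,*
$$\|\phi(A_{m'})h-\phi(A_{m''})h\|_N^2\lesssim\sum_{m'\le m<m''}\|(1-S^m)A_mh\|_N^2 .$$

*Proof.* (a) Since $\kappa$ is positive and nonincreasing, the coefficients of $(1-S^i)W$ have absolute sum at most $2\sum_{j=1}^m\kappa(j)$. Moreover,
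$$\sum_{j=1}^m\kappa(j)\le m\Big(\frac{r_M}M+\sum_{m\le m'<M}c_{m'}\frac{r_{m'}}{m'}\Big)+\frac12\sum_{m'<m}c_{m'}r_{m'} .$$
The bracket is $\lesssim r_m/m$, because $\gamma_{m'}r_{m'}/m'=r_{m'}/m'-r_{2m'}/(2m')$ telescopes and $r_{m'}/m'$ is nonincreasing. The last sum is $\lesssim r_m$ by geometric growth. For $m=1$ the bracket equals $\kappa(0)$.

(b) Set $h_t=0$ for $t\ge N$. Then
$$2\langle h,Wh\rangle_N+\kappa(0)\|h\|_N^2=\mathbb E\sum_{s,t}\kappa(|t-s|)\langle h_s,h_t\rangle .$$
The constant part of $\kappa$ contributes a square. The term with index $m$ contributes $c_mr_m\mathbb E\sum_{t\ge0}\|(A_mh)_t\|^2$. All contributions are nonnegative.

(c) The constant part of $\kappa$ contributes $r_MSA_M$ to $(1-S^M)W$. By (6), this is within $2r_M/M\le2\delta_0r_M$ of $r_MA_M$. The other parts have total norm at most $\sum_{m<M}c_mr_m\lesssim\sqrt{\delta_0}\,r_M$.

(d) We have $A_m-A_{2m}=\frac12(1-S^m)A_m$. Also $\phi(x)-\phi(x')=(x-x')\psi(x,x')$, where the polynomial $\psi$ vanishes at $(0,0)$ and $(1,1)$. Thus
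$$\phi(A_{m'})h-\phi(A_{m''})h=\frac12\sum_{m'\le m<m''}\psi(A_m,A_{2m})\,(1-S^m)A_mh .$$
At frequency $\xi\in[-\pi,\pi]$, the symbol of $A_m$ has modulus at most $\min\{1,\pi/(m|\xi|)\}$ and is within $m|\xi|$ of $1$. The symbol of $\psi(A_m,A_{2m})$ is therefore $\mathcal O(\min\{m|\xi|,1/(m|\xi|)\})$. The sum of the squares of these symbols is uniformly bounded.

Truncating each sequence $(1-S^m)A_mh$ to $t<N$ does not change the right side for $t<N$. Parseval's identity and the Cauchy–Schwarz inequality finish the proof. ∎

**Lemma B.2.** *For $1\le\ell\le n$,*
$$\|\hat e^\ell\|_N\le\|e^\ell\|_N,\qquad\|A_{\tau_{\ell+1}}(K_\ell\hat e^\ell-e^\ell)\|_N\lesssim\delta_\ell\|e^\ell\|_N .$$

*Proof.* Drop the superscript, and put $H=H_\ell$ and $\tau=\tau_{\ell+1}$, so $H/\tau=\delta_\ell^2$. Divide time into blocks of length $H$. Each sampling index is independent of all randomness up to the end of the block it samples, including that of the probes. This gives the first inequality.

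Let $\bar e_t$ be the mean of $e$ over the block preceding that of $t$. On block $i$, the sequence $\hat e-\bar e$ equals a single vector $\xi_i$. These vectors are martingale differences with $H\sum_i\mathbb E\|\xi_i\|^2\le\|e\|_N^2$. In $A_\tau(\hat e-\bar e)$, the coefficients of $\xi_i$ are at most $H/\tau$, and they sum over $t$ to at most $H$. By orthogonality,
$$\|A_\tau(\hat e-\bar e)\|_N^2\le(H/\tau)\|e\|_N^2 .$$

The partial sums $\Sigma_t=\sum_{s\le t}(e_s-\bar e_s)$ satisfy $\|\Sigma_t\|\le\sum_{t-2H<s\le t}\|e_s\|$. Since $A_\tau(e-\bar e)=(1-S^\tau)\Sigma/\tau$, its norm is at most $(4H/\tau)\|e\|_N$.

Finally, $K_\ell$ is an average of delays shorter than $H$. So (6) gives $\|A_\tau(K_\ell-1)\hat e\|_N\le(2H/\tau)\|e\|_N$. Adding the three estimates proves the lemma. ∎

#### B.2 Proof of Lemma 6.1

By (3) and induction on $t$ and $\ell$, all sequences in one pass are bounded by deterministic constants. Hence there is a smallest $X\ge\delta_0^{-2}\sqrt M\|g\|$ such that, with $X_\ell=20^{\,n-\ell}X$,
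$$\|p^\ell\|_N\le X_\ell,\qquad\|K_\ell v\|_N\le X_\ell\qquad(0\le\ell\le n).\tag{7}$$
We will show that all these bounds hold with $\frac34X_\ell$ in place of $X_\ell$. Minimality then forces $X=\delta_0^{-2}\sqrt M\|g\|$, and the lemma follows from $\|p^n\|_N\le X$.

Put $z^0=z$, $u^0=p^0$ and $e^0=\hat e^0=0$. At negative times $y^\ell_t=0$, so there $Gy^\ell_t=g$ although $p_t^\ell=0$. This accounts for the terms in $g$ below.

**Step 1: level zero.** Let $q^0=p^0+(y^0-z)/T_0$ be the residual in line 2 of Algorithm 2. Before halving, this residual is $g$ at $t=0$, and it is $q_{t-1}^0+(z_{t-1}-z_t)/T_0$ afterwards. By Lemma B.1(a),
$$\|q^0\|_N\le\|g\|+\|(1-S)z\|_N/T_0\lesssim\delta_0^2X_0.\tag{8}$$
For small $\delta_0$, the following therefore holds at $\ell=0$:
$$\|e^\ell\|_N\le X_\ell,\qquad\|y^\ell-z^\ell\|_N\le2T_\ell X_\ell.\tag{9}$$

**Step 2: the mismatches are small.** Let $1\le\ell\le n$, and assume (9) at level $\ell-1$. We prove
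$$\|e^\ell\|_N\lesssim\delta_\ell X_\ell,\qquad\|y^\ell-z^\ell\|_N\lesssim\delta_\ell T_\ell X_\ell.\tag{10}$$
For small $\delta_0$ this implies (9) at level $\ell$, so the constants do not grow with $\ell$.

Write $\delta=\delta_\ell$, $\tau=\tau_\ell$, $r=r_\tau$ and $T=T_\ell=r/\delta^2$. The definitions give
$$u^\ell-A_\tau p^{\ell-1}=A_\tau(K_{\ell-1}\hat e^{\ell-1}-e^{\ell-1}).$$
By Lemma B.2, (9) and $\delta_{\ell-1}\le2\delta$,
$$\|u^\ell-A_\tau p^{\ell-1}\|_N\lesssim\delta X_\ell.\tag{11}$$
We have $z^\ell=A_\tau z^{\ell-1}$, $z^{\ell-1}=-WK_{\ell-1}v$ and $T_{\ell-1}\le r$. So Lemma B.1(a) and (9) give
$$\|z^\ell-S^iy^{\ell-1}\|_N\lesssim rX_\ell\qquad(0\le i<\tau).\tag{12}$$
Let $q^\ell=e^\ell+(y^\ell-z^\ell)/T$ be the residual of the probe. The halvings reduce it by the factor $\delta^2$, so
$$\|q^\ell\|_N\le\delta^2\big\|p^{\ell-1}-u^\ell+(y^{\ell-1}-z^\ell)/T\big\|_N\lesssim\delta^2X_\ell.\tag{13}$$

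For $0\le i<\tau$, compare the points $y_t^\ell$ and $y_{t-i}^{\ell-1}$. The differences of values and of positions are
$$\alpha^i=p^\ell-S^ip^{\ell-1}-g\mathbf 1_{[0,i)},\qquad y^\ell-S^iy^{\ell-1}=-Te^\ell+w^i,$$
where $w^i=Tq^\ell+z^\ell-S^iy^{\ell-1}$. Since $\tau\le\delta^{12}M$, we have $\sqrt\tau\|g\|\le\delta X_\ell$, and so $\|\alpha^i\|_N\lesssim X_\ell$. By (12) and (13), $\|w^i\|_N\lesssim rX_\ell$.

By (5) and $r\le r_M\le1/\mu$, inequality (2) applies with this $r$ and $\delta$. Sum it over $t$, take expectations and divide by $T$ to get
$$\langle\alpha^i,e^\ell\rangle_N\lesssim\delta^2X_\ell^2+\delta X_\ell\|e^\ell\|_N .$$
By (11), the average of $\alpha^i$ over $i$ is within $\mathcal O(\delta X_\ell)$ of $e^\ell$. Averaging the last inequality gives
$$\|e^\ell\|_N^2\lesssim\delta^2X_\ell^2+\delta X_\ell\|e^\ell\|_N .$$
This is the first bound in (10). The second follows from $y^\ell-z^\ell=T(q^\ell-e^\ell)$.

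Now (10) holds for all $1\le\ell\le n$. We have $p^\ell-K_\ell v=e^\ell-K_\ell\sum_{j\ge\ell}\hat e^j$, and $\delta_jX_j$ decreases geometrically. Therefore
$$\|p^\ell-K_\ell v\|_N\lesssim\delta_\ell X_\ell\qquad(0\le\ell\le n).\tag{14}$$

**Step 3: each time scale carries little energy.** Fix $0\le\ell\le n$ and $m\le M$, with $m\ge m_\ell$ if $\ell\ge1$. Put
$$r=\max\{r_m,T_\ell\},\qquad h=(1-S^m)K_\ell v,\qquad\eta=\delta_\ell+\delta_0^2\sqrt{m/M}.$$
Let $\chi=T_0$ if $\ell=0$, and $\chi=0$ otherwise. For $\ell\ge1$, (5) gives $r=r_m$.

Compare $y_t^\ell$ with $y^\ell_{t-m}$. The differences of values and of positions are
$$\alpha=(1-S^m)p^\ell-g\m\mathbf 1_{[0,m)},\qquad\beta=(1-S^m)y^\ell .$$
By (14), $\|\alpha-h\|_N\lesssim\eta X_\ell$. We also have
$$\|\beta+Wh+\chi h\|_N\lesssim\delta_\ell\,rX_\ell.\tag{15}$$
For $\ell\ge1$ this follows from (10). For $\ell=0$ it follows from (8), (14) and the identity $y^0=z-T_0v+T_0(v-p^0+q^0)$. By (7) and Lemma B.1(a), $\|h\|_N,\|\alpha\|_N\lesssim X_\ell$ and $\|\beta\|_N\lesssim rX_\ell$.

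Since $T_\ell\le r\le1/\mu$, inequality (2) applies with $r$ and $\delta_\ell$. It gives
$$\frac\mu2\|\beta\|_N^2+\langle h,Wh\rangle_N+\chi\|h\|_N^2\lesssim\eta\,rX_\ell^2 .$$
Now use Lemma B.1(b), the bound $\kappa(0)\lesssim r_1\le\delta_\ell r$, and $c_mr_m+\chi\ge c_mr$. We obtain
$$c_mr\|A_mh\|_N^2+\mu\|\beta\|_N^2\lesssim\eta\,rX_\ell^2.\tag{16}$$
For $m<M$, the definition of $c_m$ turns this into
$$\|(1-S^m)A_mK_\ell v\|_N^2\lesssim\Big(\frac{\delta_\ell}{\gamma_m}+\delta_0\Big(\frac mM\Big)^{1/4}\Big)X_\ell^2.\tag{17}$$
For $m=M$ we have $r=r_M>1/(2\mu)$ and $\eta\le2\delta_0$. So (16) gives $\|\beta\|_N\lesssim\sqrt{\delta_0}\,r_MX_\ell$. By (5), $\chi\le\delta_0r_M$. Together with (15) and Lemma B.1(c), this yields
$$\|A_MK_\ell v\|_N\lesssim\sqrt{\delta_0}\,X_\ell.\tag{18}$$

**Step 4: improving (7).** Fix $0\le\ell\le n$. Put $j=\max\{\ell-1,0\}$ and $\bar v=K_jv$, so that $K_\ell v=A_{\tau_\ell}\bar v$. Let $m'=1$ if $\ell=0$, and $m'=m_j$ otherwise. Let $m''=\tau_{\ell+1}$ if $\ell<n$, and $m''=M$ if $\ell=n$. Decompose
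$$K_\ell v=A_{\tau_\ell}\big(1-\phi(A_{m'})\big)\bar v+A_{\tau_\ell}\big(\phi(A_{m'})-\phi(A_{m''})\big)\bar v+\phi(A_{m''})K_\ell v .$$

The first term vanishes for $\ell=0$. Otherwise, (6) and $1-\phi(x)=(1-x)^2(1+2x)$ show that its norm is $\lesssim(m'/\tau_\ell)X_\ell\le\delta_0X_\ell$.

For the second term, every $m$ with $m'\le m<m''$ lies in $[\tau_j,\tau_{j+3})$. There are $\mathcal O(\log(1/\delta_j))$ such powers of two, and each has $\gamma_m\ge\frac14\Gamma\delta_j\log_2(1/\delta_j)$. Lemma B.1(d) and (17) at level $j$ bound the norm of this term by $\mathcal O\big((\Gamma^{-1}+\delta_0)^{1/2}X_\ell\big)$.

The third term has norm at most $5\|A_{m''}K_\ell v\|_N$. For $\ell<n$ this is at most $5X_{\ell+1}=X_\ell/4$. For $\ell=n$ it is $\mathcal O(\sqrt{\delta_0}X_\ell)$ by (18).

Altogether,
$$\|K_\ell v\|_N\le\Big(\frac14+\mathcal O\big(\Gamma^{-1/2}+\delta_0^{1/2}\big)\Big)X_\ell .$$
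Choose $\Gamma$ large and then $\delta_0$ small. Then $\|K_\ell v\|_N\le\frac12X_\ell$, and (14) gives $\|p^\ell\|_N\le\frac34X_\ell$. This is the required improvement of (7). ∎
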